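\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\TV}{{\rm TV}}

\title{Sub-Cauchy Sampling Without a Warm Start:\\
Exponential Traps and the Sharp Exponent $7/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sub-Cauchy Projection Sampler (SCPS) is uniformly ergodic for many heavy-tailed targets. Milinanni, Farghly and Yang [2026] proved that it mixes in $\OO(d^2\log d)$ steps from a warm start on $\kappa$-concave targets with $\kappa\ge-c_1/d$, under covariance and local regularity assumptions, and they asked about relaxing the warm start. We determine the cost of removing it. Our lower bounds cover every fixed observer latitude, every projection scale $R\ge1$ and every step size $h\le1$. We construct a target satisfying their assumptions for which the mixing time from the worst starting point is $e^{\Omega(d)}$ under their tunings. For this target, no step size gives polynomial mixing once $R/\log^{3/2}d\to\infty$, which rules out the usual scale $R\asymp\sqrt d$, and every tuning needs $\Omega(d^{7/2}/\log^3d)$ steps. The exponent is sharp: with $R\asymp1$ and $h\asymp d^{-2}$, SCPS mixes from every starting point in $\OO(d^{7/2})$ steps, under the same covariance and regularity assumptions and for all $\kappa\in[-1,0]$. For fixed $\kappa\in[-1,0)$, the lower bounds persist even if the Hessian of the log-density is bounded on the whole space.
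\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A Markov chain Monte Carlo method for a heavy-tailed distribution must be able to come back from remote parts of the state space. Projection samplers address this by running a Random Walk Metropolis chain on a sphere and mapping its states to $\R^d$. The Stereographic Projection Sampler (SPS) of \cite{YLR} projects from the north pole. The Sub-Cauchy Projection Sampler (SCPS) of \cite{GLRY} projects from an observer inside the sphere, and it is uniformly ergodic for every positive continuous density with at most Cauchy tails. Its hyperparameters are the observer latitude $l_o\in[1,2)$, the projection scale $R$ and the step size $h$.

Uniform ergodicity says that the \emph{worst-start mixing time}
\[
n_*(\varepsilon)=\min\Big\{n:\ \sup_{x\in\R^d}\|\bar T^n(x,\cdot)-\bar\pi\|_\TV\le\varepsilon\Big\},
\qquad n_*=n_*(1/4),
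\]
is finite, where $\bar T$ is the transition kernel and $\bar\pi$ is the target. It gives no control on the growth of $n_*$ with the dimension.

Milinanni, Farghly and Yang \cite{MFY} obtained polynomial bounds from \emph{warm} starts, meaning initial laws whose density with respect to $\bar\pi$ is suitably bounded. Their targets are $\kappa$-concave, a class that contains log-concave and Student's $t$ distributions. For $\kappa\ge-c_1/d$ they prove a bound $\OO(d^2\log d)$ with $R\asymp\sqrt d$ and $h\asymp d^{-1}$. For fixed $\kappa\in(-1,0)$ they prove $\OO(d^{2\beta+2})$ with $R\asymp d^\beta$ and $h\asymp d^{-\beta-1}$, for suitable $\beta>1/2$. Both results need scale and regularity assumptions. They name the relaxation of the warm start as an open direction. The tuning $R\asymp\sqrt d$, $h\asymp d^{-1}$ also underlies the later optimal-scaling analysis of \cite{WARY}, which concerns product targets in stationarity.

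\textbf{Our objective is to find out how far these guarantees can be improved by dropping the warm start.} For SPS the answer is known. It is not geometrically ergodic for the Student's $t$ distribution with $d/2$ degrees of freedom \cite[Remark~2]{GLRY}, which satisfies the assumptions of \cite{MFY}. For SCPS, $n_*$ is finite on all their targets, so one might expect the warm start to be dispensable. We show that it can be dropped only after the sampler is retuned, and at a definite cost.

\paragraph{Main contributions.}
The following statements hold for every fixed $l_o\in[1,2)$. The lower bounds are for $R\ge1$ and $0<h\le1$.
\begin{enumerate}
\item We construct one target, satisfying the assumptions of \cite[Theorem~2.1]{MFY}, for which $n_*=\Omega(d^{7/2}/\log^3d)$ for all $R$ and $h$ (Theorem~\ref{thm:lower}).
\item For the same target, $n_*=e^{\Omega(d)}$ under both tunings of \cite{MFY}. Changing the step size cannot restore polynomial mixing: if $R\ge\log^{3/2}d$, then $n_*\ge c\exp(c\min\{d,R^{2/3}\})$ for every $h$ (Theorem~\ref{thm:scale}). These two conclusions also hold for a target in the same class whose log-density has Hessian $\OO(1)$ everywhere.
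\item With $R\asymp1$ and $h\asymp d^{-2}$, we prove $n_*=\OO(d^{7/2})$ for every target of \cite[Theorem~2.1]{MFY}. The result extends to all $\kappa\ge-1$ under two scale conditions that require no smoothness and no moments (Theorem~\ref{thm:upper}).
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
$R$ & $h$ & warm start \cite{MFY} & worst start (this paper)\\
\hline
$\asymp\sqrt d$ & $\asymp d^{-1}$ & $\OO(d^2\log d)$ & $e^{\Omega(d)}$\\
$\asymp d^\beta$, $\beta>1/2$ & $\asymp d^{-\beta-1}$ & $\OO(d^{2\beta+2})$ & $e^{\Omega(d)}$\\
$\asymp\sqrt d$ & any $h\le1$ & & $\exp(\Omega(d^{1/3}))$\\
any $R\ge1$ & any $h\le1$ & & $\Omega(d^{7/2}/\log^3d)$\\
\hline
$\asymp1$ & $\asymp d^{-2}$ & & $\OO(d^{7/2})$\\
\hline
\end{tabular}
\caption{Mixing times of SCPS on the targets of \cite[Theorem~2.1]{MFY}. The upper bounds hold for all such targets, with a small step-size prefactor in the warm-start column. The four lower bounds hold for a single target.}
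\end{table}

Other algorithms have guarantees of a related kind. Bre\v sar and Mijatovi\'c \cite{BM} map $\R^d$ to a ball and obtain uniform ergodicity and mixing bounds for the resulting sampler. Annealing schemes sample log-concave distributions from cold starts \cite{KV}. Our lower bounds concern SCPS and do not constrain these methods.

\paragraph{Proof techniques.}
The role of $R$ has a geometric explanation. Suppose that, at a remote point $x$, the proposal moves each transverse coordinate by about $s$. Then it changes $|x|$ by a fraction of about $s/R$. Near $x$, an upper level set of the target can resemble the cone spanned by $x$ and a central ball of radius about $\sqrt d$. To stay in this cone, the proposal must decrease $|x|$ by a fraction $s$, which is $R$ standard deviations. For large $R$ the chain is therefore trapped. For bounded $R$ such a move has constant probability, and convexity lets us bound the acceptance probability below at \emph{every} state when $h\asymp d^{-2}$.

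Several tools come from earlier work. Bounding mixing times through holding probabilities is standard \cite{LST,BJ}. For small steps we use the Carne--Varopoulos inequality \cite{Carne,Var}. The upper bound follows the isoperimetry-and-coupling scheme of \cite{MFY}, with the overlap argument of \cite{ALPW} and the spectral-profile method of \cite{GMT}. Its isoperimetric input comes from an inequality of Bobkov \cite{Bob99} and the Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{BKL}, applied to a log-concave measure in one more dimension. Associating a convex body or log-concave measure with a $\kappa$-concave one is a familiar device; compare \cite{Bob10}. The exponent splits as $3+\frac12$, and the extra $\frac12$ has a precedent in the bounds of Lee and Vempala \cite{LV} on the number of accepted steps of the ball walk.

\paragraph{Outline.}
Section~\ref{sec:main} states the results. Section~\ref{sec:sampler} describes the sampler, and Section~\ref{sec:targets} constructs the hard targets. Section~\ref{sec:overview} states the ingredients of the proofs, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:iso}.

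\paragraph{Notation.}
Targets are sequences indexed by $d$, and $d$ is always sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $l_o$ and on other parameters declared fixed, but not on $d$. We write $B_r$ for the closed centered Euclidean ball of radius $r$.

\section{Main Results}
\label{sec:main}

Throughout, $l_o\in[1,2)$ is fixed and the observer lies on the vertical axis, as in \cite{MFY}.

\begin{definition}[Regular targets]
A target $\bar\pi$ is \emph{regular} if it is centered, has a positive $C^2$ density, has covariance eigenvalues bounded above and away from zero uniformly in $d$, and satisfies, for each fixed $K$,
\[
\sup_{|x|\le K\sqrt d}|\nabla\log\bar\pi(x)|=\OO(\sqrt d),
\qquad
\sup_{|x|\le K\sqrt d}\|\nabla^2\log\bar\pi(x)\|_{\rm op}=\OO(1).
\]
It is \emph{globally regular} if, in addition, these two bounds hold on all of $\R^d$.
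\end{definition}

The targets of \cite[Theorem~2.1]{MFY} are exactly the regular $\kappa$-concave ones with $-c_1/d\le\kappa\le0$.

\subsection{Lower bounds}

In Section~\ref{sec:targets} we define a regular $(-1/d)$-concave target $\bar\pi_\star$ and, for each $\nu\in[2,d]$, a globally regular $(-1/\nu)$-concave target $\bar\pi_\nu$. We call these the \emph{hard targets}. They do not depend on $l_o$, $R$ or $h$. The constants below are uniform in $\nu$, $R$ and $h$.

\begin{theorem}[A lower bound for all tunings]
\label{thm:lower}
For all $R\ge1$ and $0<h\le1$, the SCPS satisfies
\[
n_*\ge\frac{c\,d^{7/2}}{\log^3d}\quad\text{for }\bar\pi_\star,
\qquad\qquad
n_*\ge\frac{c\,d^{7/2}}{\nu\log^3d}\quad\text{for }\bar\pi_\nu.
\]
\end{theorem}

\begin{theorem}[Slow mixing at large projection scales]
\label{thm:scale}
For each hard target, all $R\ge1$ and all $0<h\le1$, the following hold.
\begin{enumerate}[label=(\roman*)]
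\item $n_*\ge c\exp\big(c\min\{d,\ R^2/\log^2(2R/h)\}\big)$.
\item If $R\ge\log^{3/2}d$, then $n_*\ge c\exp\big(c\min\{d,\ R^{2/3}\}\big)$.
\item Fix $c_R,c_h>0$ and $\beta>1/2$. If $(R,h)$ equals $(c_R\sqrt d,\,c_hd^{-1})$ or $(c_Rd^\beta,\,c_hd^{-\beta-1})$, then $n_*\ge e^{cd}$.
\end{enumerate}
\end{theorem}

For example, at $R\asymp\sqrt d$ every step size with $\log(1/h)=\OO(\log d)$ gives $n_*\ge\exp(cd/\log^2d)$. Since this applies to $\bar\pi_d$, it is not caused by the absence of regularity assumptions in the tails.

\subsection{A matching upper bound}

\begin{theorem}[Mixing from every starting point]
\label{thm:upper}
Let $\bar\pi$ be $\kappa$-concave for some $\kappa\in[-1,0]$, with a positive continuous density. Put $V=\bar\pi^{-1/(d+1)}$ and let $X\sim\bar\pi$. Assume the following.
\begin{enumerate}[label=(S\arabic*)]
\item For each fixed $K$, $\sup_{|x|\le K\sqrt d}V(x)=\OO(1)$.
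\item For some constant $\Lambda_0$ and all unit vectors $\theta$, $\ \PP\big(1+|\langle X,\theta\rangle|\le\Lambda_0V(X)\big)\ge3/4$.
\end{enumerate}
Fix $R>0$ and $c_h>0$, and set $h=c_hd^{-2}$. Then, for all $\varepsilon\in(0,1)$,
\[
n_*(\varepsilon)\le C\,d^{7/2}\log(2/\varepsilon).
\]
Conditions (S1) and (S2) hold for every regular target. They also hold for the standard Student's $t$ distribution with any fixed number $\nu\ge1$ of degrees of freedom.
\end{theorem}

\begin{corollary}[The optimal exponent]
\label{cor:sharp}
Consider either the regular $(-c_1/d)$-concave targets, with $c_1\ge1$ fixed, or the globally regular $\kappa$-concave targets, with $\kappa\in[-1,0)$ fixed. In each class, the quantity $\inf_{R\ge1,\,0<h\le1}n_*$ is $\OO(d^{7/2})$ for every target and $\Omega(d^{7/2}/\log^3d)$ for some target.
\end{corollary}

These results are proved in Appendix~\ref{app:main}.

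\begin{remark}
The recent KLS theorem is used once, in Appendix~\ref{app:iso}. Substituting the earlier bound of Klartag \cite{Kla} multiplies the upper bound by $\sqrt{\log d}$ and leaves the exponent unchanged. The lower bounds use neither result.
\end{remark}

\section{The Sub-Cauchy projection sampler}
\label{sec:sampler}

\subsection{Projection map}

We place the observer at the origin and measure depth downwards. In the notation of \cite[Section~3]{MFY}, our coordinates are $w=u_{1:d}$ and $t=l_o-u_{d+1}$. Put $b=l_o-1\in[0,1)$ and $\bar R=l_oR$. The sphere and its \emph{bright side} are
\[
\mathcal S=\{p=(w,t):|w|^2+(t-b)^2=1\},\qquad \mathcal S_+=\mathcal S\cap\{t>0\}.
\]
The rest of $\mathcal S$ is the \emph{dark side}. The unit normal at $p$ is $\mathsf n=(w,t-b)$, and $1-b\le|p|\le2$. The projection is $x(p)=\bar Rw/t$. The transformed target $\pi$ on $\mathcal S_+$ has density
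\begin{equation}
\label{eq:f}
f(p)=\bar R^d\,j(t)\,t^{-(d+1)}\,\bar\pi(x(p)),\qquad j(t)=1-b^2+bt\in[1-b^2,\,1+b],
\end{equation}
with respect to surface measure; see \cite[Proposition~1]{GLRY} or \cite[Proposition~2]{WARY}.

\subsection{Transition kernel}

At $p\in\mathcal S_+$, draw a standard Gaussian vector $Z$ in the tangent space $\mathsf n^\perp$. Its depth coordinate $Z_t$ has variance $|w|^2$. Set
\[
\Theta=\arctan(h|Z|),\qquad \varrho=\cos\Theta,\qquad
\gamma(\varphi)=p-(1-\cos\varphi)\,\mathsf n+\sin\varphi\,\frac Z{|Z|}.
\]
The \emph{raw proposal}, whose kernel we call $Q$, is $\gamma(\Theta)=p+\Delta$, where
\begin{equation}
\label{eq:Delta}
\Delta=\varrho hZ-(1-\varrho)\mathsf n,\qquad |\Delta|\le h|Z|,\qquad 1-\varrho\le\tfrac12h^2|Z|^2.
\end{equation}
If this point is dark, the stepping-out rule \cite[Section~2.2]{GLRY} replaces it by $\gamma(k\Theta)$, where $k\Theta$ is the first multiple of $\Theta$ beyond the dark arc of $\gamma$. That arc has length at most $\pi$. In all cases, therefore, the final proposal is
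\begin{equation}
\label{eq:phi}
p'=\gamma(\varphi)\in\mathcal S_+\quad\text{with}\quad\Theta\le\varphi\le\pi+2\Theta.
\end{equation}
It is accepted with probability $\min\{1,f(p')/f(p)\}$. The resulting kernel $T$ is $\pi$-reversible \cite[Section~2.2]{GLRY} and has the same mixing times as $\bar T$.

Let $\alpha(p)$ be the probability that a move from $p$ is accepted. Since $T^n(p,\{p\})\ge1-n\alpha(p)$ and $\pi$ has no atoms,
\begin{equation}
\label{eq:hold}
n_*\ge\frac3{4\alpha(p)}\qquad\text{for every }p\in\mathcal S_+.
\end{equation}
We also use the standard inequality $n_*(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,n_*$.

\section{\texorpdfstring{$\kappa$}{kappa}-concave distributions}
\label{sec:targets}

\subsection{Definition and properties}

We use Borell's characterization \cite{Bor75}: a positive continuous density on $\R^d$ is $(-1/\nu)$-concave if and only if its power with exponent $-1/(d+\nu)$ is convex. The case $\kappa=0$ is log-concavity. A $\kappa$-concave measure is $\kappa'$-concave for all $\kappa'\le\kappa$. In particular, the function $V$ in Theorem~\ref{thm:upper} is convex.

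\subsection{The hard targets}

Write $x=(x_1,y)\in\R\times\R^{d-1}$. For $\nu\in[2,d]$ and $\eta\in\{0,1\}$, put
\[
m=d+\nu,\qquad a=\frac{d(d+1)}{\nu-1},\qquad
\chi(x)=\sqrt{1+d|y|^2+\tfrac14(x_1-a)^2},
\]
\[
W_0(x)=\frac{2\sqrt{1+x_1^2}-x_1+\eta\,\chi(x)}d+\cosh\frac{|y|}{\sqrt d}.
\]
Take the probability density proportional to $W_0^{-m}$ and translate it to have mean zero. For $\eta=0$ this defines $\bar\pi_\nu$. For $\eta=1$ and $\nu=d$ it defines $\bar\pi_\star$. These are the only cases considered.

Each term has a purpose. The slow growth in $x_1$ creates a long tail, and the hyperbolic cosine keeps that tail narrow. The asymmetry in $x_1$ prevents stepping out from reaching an equally likely point on the opposite side. The term $\chi$ adds a rounded corner at $(a,0)$.

Calculations are easier with the unsmoothed function
\[
W(x)=\frac{\max\{x_1,-3x_1\}+\eta\sqrt{d|y|^2+\frac14(x_1-a)^2}}d+\cosh\frac{|y|}{\sqrt d}.
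\]

\begin{lemma}[Properties of the hard targets]
\label{lem:targets}
The target $\bar\pi_\nu$ is $(-1/\nu)$-concave and globally regular. The target $\bar\pi_\star$ is $(-1/d)$-concave and regular. The density $\bar\pi$ of each hard target lies within constant factors of $W^{-m}/\int W^{-m}$, and
\begin{gather*}
\bar\pi(|x|\ge Cd)\le e^{-d},\qquad \bar\pi(|x|\le c)\le\tfrac14,\qquad \bar\pi(x_1\le0)\ge c,\\
\bar\pi\big(\sqrt d\le x_1\le2\sqrt d,\ |y|\le C\sqrt d\big)\ge e^{-C\sqrt d}.
\end{gather*}
\end{lemma}

The proof is in Appendix~\ref{app:targets}.

\section{Overview of proof techniques}
\label{sec:overview}

\subsection{Main ingredients for the lower bounds}

In this subsection the target is a hard target, $R\ge1$ and $0<h\le1$. Put $\nu_*=\nu$ for $\bar\pi_\nu$ and $\nu_*=1$ for $\bar\pi_\star$. The first two propositions exhibit states that the chain rarely leaves, and the third shows that the remaining tunings move too slowly. They are proved in Appendix~\ref{app:traps}.

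\begin{proposition}[A trap for large steps]
\label{prop:step}
Let $D=\min\{hd^2,d\}$. The state $p$ with $x(p)=(a,0)$ satisfies
\[
\alpha(p)\le C\exp\big(-c\min\{D,\ D^2/\nu_*\}\big).
\]
\end{proposition}

\begin{proposition}[A trap for large scales]
\label{prop:scale}
If $h\le1/d$, then some state $p$ satisfies
\[
\alpha(p)\le C\exp\big(-c\min\{d,\ R^2/\log^2(2R/h)\}\big).
\]
\end{proposition}

\begin{proposition}[Small steps]
\label{prop:small}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $n_*\ge c/(Rh\sqrt d)$.
\item If $R\le\sqrt d$ and $h\le d^{-5/4}$, then $n_*\ge c\min\{d^5,\ 1/(h^2\sqrt d\log d)\}$.
\end{enumerate}
\end{proposition}

\subsection{Main ingredients for the upper bound}
\label{sec:upper-ingredients}

Now assume the hypotheses of Theorem~\ref{thm:upper}. Define
\[
N(w,t)=t\,V(\bar Rw/t),\qquad w\in\R^d,\ t>0.
\]
This function is convex and positively homogeneous, hence subadditive. By \eqref{eq:f},
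\begin{equation}
\label{eq:fN}
f(p)=\bar R^d\,j(t)\,N(p)^{-(d+1)}.
\end{equation}
Set $\varepsilon_0=(1-b)/20$ and $t_0=\varepsilon_0/\sqrt d$. Because $R$ is fixed, (S1) gives a constant $\Lambda$ such that
\begin{equation}
\label{eq:cone}
N(w,t)\le\Lambda t\qquad\text{on the cone}\quad\mathcal K=\{(w,t):t>0,\ t\ge t_0|w|\}.
\end{equation}
This cone contains a constant fraction of all directions, which is the benefit of a bounded scale.

\begin{lemma}[Log-concave lift]
\label{lem:lift}
The function $e^{-(d+1)N}\mathbf 1_{\{t>0\}}$ is proportional to the density of a log-concave probability measure $\mu$ on $\R^{d+1}$. Its image under radial projection from the origin onto $\mathcal S$ is $\pi$. Moreover, $\int\langle q,\theta\rangle^2\mu(dq)\le C$ for all unit vectors $\theta$, and $N(q)\ge c|q|/d$ for all $q$ of positive depth.
\end{lemma}

\begin{proposition}[Acceptance and coupling at every state]
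\label{prop:accept}
There is a constant $\alpha_0>0$ such that, for all $p\in\mathcal S_+$,
\[
\int_{\mathcal S_+}\min\{1,f(q)/f(p)\}\,Q(p,dq)\ge\alpha_0.
\]
Moreover, for some $\delta\asymp h$, any $p,\tilde p\in\mathcal S_+$ at geodesic distance at most $\delta$ satisfy $\|T(p,\cdot)-T(\tilde p,\cdot)\|_\TV\le1-\alpha_0/2$.
\end{proposition}

The density at the starting point may be arbitrarily small. The next result handles this. Put $f_0=\bar R^d(1-b^2)(3\Lambda)^{-(d+1)}$, so that $f_0\ge e^{-Cd}$.

\begin{proposition}[Leaving the region of low density]
\label{prop:descent}
From every state, the expected time to reach $\{f\ge f_0\}$ is at most $Cd^3$.
\end{proposition}

\begin{proposition}[Isoperimetric profile]
\label{prop:iso}
Let $\Phi(v)=\max\{\sqrt d,\ \min\{d,\log(1/v)\}\}$. If $g\ge0$ is Lipschitz on $\mathcal S$ and $\pi(g>0)\le v\le3/4$, then
\[
\int|\nabla g|\,d\pi\ge c\,\Phi(v)\int g\,d\pi.
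\]
\end{proposition}

The first three statements are proved in Appendix~\ref{app:upper}, and the last in Appendix~\ref{app:iso}.

\section{Discussion and Future Directions}
\label{sec:discussion}

Tuning SCPS for performance near equilibrium can conflict with tuning it for robustness to initialization. On the same target, the standard tuning mixes in $\OO(d^2\log d)$ steps from a warm start and needs exponentially many from the worst start. A polynomial worst-start guarantee over the whole class requires a projection scale far smaller than the typical norm of the target. This does not bear on the conjecture in \cite{MFY} about Student's $t$ targets, which concerns warm starts.

Several questions remain. We have not determined the logarithmic factor in Corollary~\ref{cor:sharp}, nor where polynomial mixing is lost between $R\asymp1$ and $R\asymp\log^{3/2}d$. For the smaller class of \emph{globally} regular $(-1/d)$-concave targets, our results only place the optimal exponent between $5/2$ and $7/2$. Finally, the lower bounds do not cover $R<1$, $h>1$, off-axis observers, further affine preconditioning, or hyperparameters that are randomized or adapted during the run.

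\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proofs of the mixing-time results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
For (i), combine \eqref{eq:hold} with Proposition~\ref{prop:scale} if $h\le1/d$. If $h>1/d$, use Proposition~\ref{prop:step}, where now $D=d\ge\nu_*$.

For (ii), let $\ell=\min\{d,R^{2/3}\}$. If $Rh\sqrt d\le e^{-\ell}$, apply Proposition~\ref{prop:small}(i). Otherwise
\[
\log(2R/h)\le\ell+\log(2R^2\sqrt d)\le CR^{2/3},
\]
since $\log d\le R^{2/3}$, and (i) gives the claim.

For (iii), the first tuning has $D\asymp d$ in Proposition~\ref{prop:step}. The second has $R^2/\log^2(2R/h)\ge d$, so (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $R\ge\sqrt d$, use Theorem~\ref{thm:scale}(ii). Let $R\le\sqrt d$, and put $h_0=K\sqrt{\nu_*}\,d^{-2}\log d$ for a large constant $K$. If $h\ge h_0$, then $\min\{D,D^2/\nu_*\}\ge K\log d$, so Proposition~\ref{prop:step} and \eqref{eq:hold} give $n_*\ge d^4$. If $h<h_0$, then $h\le d^{-5/4}$, and Proposition~\ref{prop:small}(ii) gives $n_*\ge cd^{7/2}/(\nu_*\log^3d)$.
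\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Conductance.} Put $\rho=\alpha_0/2$. By contraction of total variation, $T^2$ has the coupling property of Proposition~\ref{prop:accept}. Let $A\subset\mathcal S_+$ have mass $v\in(0,1/2]$. We claim that
\begin{equation}
\label{eq:flow}
\int_AT^2(p,A^c)\,\pi(dp)\ge c\,h\,\Phi(v)\,v.
\end{equation}
Partition $\mathcal S_+$ into
\[
S_1=\{p\in A:T^2(p,A^c)<\rho/2\},\qquad S_2=\{p\notin A:T^2(p,A)<\rho/2\},
\]
and the remainder $S_3$. The coupling property gives $\operatorname{dist}(S_1,S_2)\ge\delta$. By reversibility, the left side of \eqref{eq:flow} is at least $\rho\pi(S_3)/4$. If $\pi(S_3)\ge v/2$, the claim follows from $h\Phi\le1$. Otherwise take $g=(1-\operatorname{dist}(\cdot,S_1)/\delta)_+$. Then
\[
\pi(g>0)\le3v/2,\qquad \int g\,d\pi\ge v/2,\qquad \int|\nabla g|\,d\pi\le\pi(S_3)/\delta.
\]
Proposition~\ref{prop:iso} and $\Phi(3v/2)\ge\Phi(v)/2$ now give \eqref{eq:flow}.

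\textbf{Decay of the $L^2$ norm.} With norms in $L^2(\pi)$, the Dirichlet form of $T^2$ is $\mathcal E(F)=\|F\|^2-\|TF\|^2$. Since $\Phi$ is nonincreasing, \eqref{eq:flow} and Cheeger's inequality \cite{LS,GMT} give $\mathcal E(F)\ge ch^2d\operatorname{Var}_\pi F$ for all $F$, and
\[
\mathcal E(F)\ge ch^2\Phi(v)^2\|F\|^2\qquad\text{if }F\ge0\text{ and }\pi(F>0)\le v\le1/2.
\]
Let $F$ be a probability density with respect to $\pi$, with $\|F\|^2=e^k\ge8$. The function $\tilde F=(F-e^k/4)_+$ satisfies $\mathcal E(\tilde F)\le\mathcal E(F)$ and $\pi(\tilde F>0)\le4e^{-k}$. Also $\|\tilde F\|^2\ge e^k/2$, because $\tilde F^2\ge F^2-e^kF/2$. One step of the chain replaces $F$ by $TF$, and so decreases $k$ by at least
\[
ch^2\max\{\sqrt d,\ \min\{d,k\}\}^2.
\]
Suppose that initially $k\le Cd\log d$. Split the range of $k$ at $\sqrt d$ and $d$, and dyadically in between. The number of steps needed to reach $\|F\|^2<8$ is at most
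\[
Ch^{-2}\Big(\frac{d\log d}{d^2}+\sum_{i:\,2^i\ge\sqrt d}2^{-i}+\frac{\sqrt d}d\Big)\le Cd^{7/2}.
\]
A further $\OO(d^3)$ steps bring the variance below $1/4$. Hence any initial law with density at most $e^{Cd\log d}$ is within $1/4$ of $\pi$ at all times after some $n_2=\OO(d^{7/2})$.

\textbf{Arbitrary starting points.} At geodesic distance $\arctan\sqrt u$ from $p$, the density of $Q(p,\cdot)$ is $(2\pi h^2)^{-d/2}(1+u)^{(d+1)/2}e^{-u/(2h^2)}\le h^{-d}$. If $f(p)\ge f_0$, the part of $T(p,\cdot)$ that comes from accepted bright raw proposals therefore has density at most $h^{-d}/f_0\le e^{Cd\log d}$ with respect to $\pi$. Its mass is at least $\alpha_0$.

By Proposition~\ref{prop:descent}, the chain reaches $\{f\ge f_0\}$ within $n_1=\OO(d^3)$ steps with probability at least $1/2$. Put $n=n_1+1+n_2$. For every $p$, the strong Markov property gives $T^n(p,\cdot)\ge\frac{\alpha_0}2\zeta_p$, where $\zeta_p$ is a probability measure within $1/4$ of $\pi$. Thus $\|T^n(p,\cdot)-T^n(\tilde p,\cdot)\|_\TV\le1-\alpha_0/4$ for all $p,\tilde p$. Iterating proves the bound on $n_*(\varepsilon)$.

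\textbf{Verification of (S1) and (S2).} Let $\bar\pi$ be regular and let $K$ be a large constant. The ball $B_{K\sqrt d}$ has mass at least $7/8$, its volume lies between $e^{-Cd}$ and $e^{Cd}$, and $\log\bar\pi$ varies by $\OO(d)$ on it. Hence $V\asymp1$ on this ball. This gives (S1), and (S2) follows by Chebyshev's inequality.

For the standard Student's $t$ distribution with fixed $\nu\ge1$, Stirling's formula gives $V(x)\asymp d^{-1/2}(1+|x|)^{(d+\nu)/(d+1)}$, which implies (S1). Condition (S2) holds because $|X|\ge c\sqrt d$ with probability at least $7/8$, while the law of $\langle X,\theta\rangle$ depends on neither $d$ nor $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Apply Theorem~\ref{thm:upper} with $R=1$. For the lower bound, apply Theorem~\ref{thm:lower} to $\bar\pi_\star$ in the first class, and to $\bar\pi_\nu$ with $\nu=\max\{2,1/|\kappa|\}$ in the second.
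\end{proof}

\subsection{Proof of the properties of the hard targets}
\label{app:targets}

\begin{proof}[Proof of Lemma~\ref{lem:targets}]
We first study the probability measure proportional to $W^{-m}$. In the coordinates $x_1$ and $r=|y|/\sqrt d$, its density is proportional to $r^{d-2}W^{-m}$. On $\{|x_1|\le1,\ 1\le r\le2\}$ we have $W\le C_0$ for a constant $C_0$, so the normalizing integral is at least $C_0^{-m}$. On $\{2^k\le W<2^{k+1}\}$ we have $|x_1|\le2^{k+1}d$ and $r\le k+2$. For $k$ above a constant, this set therefore has probability at most
\[
2^{k+2}d\,(k+2)^d\,(C_02^{-k})^m\le2^{-kd/2}.
\]
Thus, for a large constant $K$,
\begin{equation}
\label{eq:Wtail}
\E[W^2;\ W>K]\le e^{-2d}.
\end{equation}
Note also that $|x|\le2dW$ and $\cosh r\le W$.

Fix $y$ with $\cosh r\le K$. Then $1\le W(0,y)\le C$ and
\[
\frac{|x_1|}{2d}\le W(x_1,y)-W(0,y)\le\frac{4|x_1|}d.
\]
Since $d\le m\le2d$ and $(1+u/d)^{-d}\le(1+u/4)^{-4}$ for $u\ge0$, the conditional density of $x_1$ lies between $ce^{-8|x_1|}$ and $C(1+|x_1|)^{-4}$. Together with \eqref{eq:Wtail}, this gives $\E x_1^2\le C$, $\E|y|^2\le Cd$ and the four stated probability bounds. It gives them also for any density within constant factors of this one.

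Now $0\le W_0-W\le3/d$ and $W\ge1$, so $W_0^{-m}\asymp W^{-m}$. By symmetry in $y$, the centering translation is along the first axis, and it has length $\OO(1)$. It changes $W$ by $\OO(1/d)$. Hence $\bar\pi$ lies within constant factors of $W^{-m}/\int W^{-m}$.

The function $W_0$ is smooth and convex, which gives the concavity parameters. We have $|\nabla\chi|\le\sqrt d$ and $\|\nabla^2\chi\|_{\rm op}\le d/\chi$. The gradient and Hessian of $\cosh r$ are bounded by $d^{-1/2}\cosh r$ and $d^{-1}\cosh r$, respectively. As $W_0\ge\cosh r\ge1$,
\[
m|\nabla\log W_0|\le C\sqrt d,\qquad m|\partial_1\log W_0|\le C,\qquad
m\|\nabla^2\log W_0\|_{\rm op}\le C(1+\eta d/\chi).
\]
For $\eta=0$ these are the required global bounds. For $\eta=1$ they give the local bounds, since $\chi\ge d/4$ when $|x_1|\le d/2$.

Finally, by symmetry the covariance matrix is diagonal and its entries in the $y$ directions are equal. The moment bounds show that the entries are $\OO(1)$. The gradient bounds and symmetry give $\E(\partial_i\log\bar\pi)^2\le C$ for every $i$. The Cram\'er--Rao inequality $\operatorname{Var}(x_i)\,\E(\partial_i\log\bar\pi)^2\ge1$ then bounds the entries from below.
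\end{proof}

\subsection{Proofs for traps and small steps}
\label{app:traps}

Both traps have the form $p=(w_1,0,t)$ with $w_1>0$. At such a point the tangent space contains all $d-1$ of the $y$ directions. Writing $Z_y$ for the corresponding component of $Z$, the event
\[
E=\{|Z|\le2\sqrt d,\ |Z_y|\ge\sqrt d/2\}
\]
has probability at least $1-e^{-cd}$. We write $p'=(w_1',w_y',t')$ for the final proposal.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $\widetilde W(w,t)=tW(\bar Rw/t)$. By \eqref{eq:f} and Lemma~\ref{lem:targets},
\begin{equation}
\label{eq:ratio}
\frac{f(p')}{f(p)}\le C\,\frac{(t')^{\nu-1}\widetilde W(p')^{-m}}{t^{\nu-1}\widetilde W(p)^{-m}}.
\end{equation}
Let $A=\bar Rw_1/d$. Since $x(p)=(a,0)$, we have $\widetilde W(p)=A+t$ and $t=(\nu-1)A/(d+1)$. This value of $t$ maximizes $u\mapsto u^{\nu-1}(A+u)^{-m}$ over $u>0$.

\textbf{Position of the proposal.} Work on $E$. Write $p'=\gamma(\varphi)$ as in \eqref{eq:phi}, and put $\sigma=|\sin\varphi|$. Then
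\[
|w_y'|\ge\sigma/4,\qquad |w_1'-w_1\cos\varphi|\le\sigma,\qquad 1-|\cos\varphi|\le\sigma.
\]
Hence $\max\{w_1',-3w_1'\}\ge\omega w_1-6\sigma$, where $\omega=1$ if $\cos\varphi\ge0$ and $\omega=3$ otherwise. When $\cos\varphi\ge0$, the angle $\varphi$ lies in $[\Theta,\pi/2]$ or in $[3\pi/2,\pi+2\Theta]$. In that case, using $h\le1$,
\begin{equation}
\label{eq:sigma}
\sigma\ge\sin\Theta\cos\Theta=\frac{h|Z|}{1+h^2|Z|^2}\ge\frac14\min\{h\sqrt d,\ d^{-1/2}\}=\frac D{4d^{3/2}}.
\end{equation}

\textbf{Density at the proposal.} For $\lambda\in[0,1/2]$ and $r\ge0$, Cauchy--Schwarz gives $\cosh r\ge\sqrt{1+r^2}\ge1-\lambda^2+\lambda r$. Therefore
\[
\widetilde W(p')\ge\frac{\bar R}d\Big(\omega w_1-6\sigma+\frac{(\eta+\lambda)\sqrt d\,\sigma}4\Big)+(1-\lambda^2)t'.
\]
Assume that $(\eta+\lambda)\sqrt d\ge48$. Since $w_1\le1$, the first term is at least $A\big(\omega+(\eta+\lambda)\sqrt d\,\sigma/8\big)$. Using \eqref{eq:sigma} when $\omega=1$, we obtain in both cases
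\[
\widetilde W(p')\ge(1+\delta_1)A+(1-\lambda^2)t',\qquad \delta_1=\frac{(\eta+\lambda)D}{32d}\le1.
\]
Substitute $t'=(1+\delta_1)u/(1-\lambda^2)$ in \eqref{eq:ratio} and use the maximizing property of $t$. On $E$, this gives
\[
\frac{f(p')}{f(p)}\le C(1-\lambda^2)^{-(\nu-1)}(1+\delta_1)^{-(d+1)}
\le C\exp\Big(2\nu\lambda^2-\frac{(\eta+\lambda)D}{64}\Big).
\]

\textbf{Choice of $\lambda$.} For $\eta=1$, take $\lambda=0$. For $\eta=0$ we may assume $D\ge C_1\sqrt\nu$ with $C_1$ a large constant, since the proposition is otherwise trivial. Take $\lambda=\min\{1/2,\,D/(256\nu)\}$. Then $\lambda\sqrt d\ge48$ because $\nu\le d$, and the exponent is at most $-\lambda D/128$. Adding $\PP(E^c)\le e^{-cd}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Let $\xi=\min\{\sqrt d,\ c_0R/\log(2R/h)\}$, with $c_0$ a small constant. We may assume $\xi\ge1$. Choose $p=(w_1,0,t)$ with depth $t=6\xi h\le6/\sqrt d$.

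Consider the event $E\cap\{|Z_t|\le\xi\}$, whose complement has probability at most $Ce^{-c\xi^2}$. On it, \eqref{eq:Delta} gives $|\Delta_t|\le h\xi+2h^2d\le3\xi h$. So the raw proposal is bright, and $t/2\le t'\le9\xi h$. Also $|w_y'|=\varrho h|Z_y|\ge h\sqrt d/4$. Consequently
\[
W(x(p'))\ge\cosh\frac{\bar R|w_y'|}{t'\sqrt d}\ge\cosh\frac R{36\xi}.
\]
The point $x(p)$ lies on the first axis and has norm at most $R/h$, so $W(x(p))\le CR/h$. For small $c_0$ it follows that $W(x(p'))\ge6W(x(p))$. By \eqref{eq:f} and Lemma~\ref{lem:targets},
\[
f(p')/f(p)\le C\,2^{d+1}6^{-m}\le Ce^{-d}.
\]
Thus $\alpha(p)\le Ce^{-c\xi^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
(i) Start at $p_0=(0,1+b)$, for which $x(p_0)=0$. For a small constant $c_0$, the cap $\{|p-p_0|\le c_0/R\}$ is bright and projects into $B_{4c_0}$. By Lemma~\ref{lem:targets} its mass is at most $1/4$. By \eqref{eq:Delta}, the chain stays in this cap for $n$ steps if the Gaussian vectors drawn satisfy $h\sum_{i\le n}|Z^{(i)}|\le c_0/R$. By Markov's inequality, this has probability at least $3/4$ when $n\le c_0/(4Rh\sqrt d)$.

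(ii) Let $A\subset\mathcal S_+$ be the preimage of $\{\sqrt d\le x_1\le2\sqrt d,\ |y|\le C\sqrt d\}$, and let $B=\mathcal S_+\cap\{w_1\le0\}$. By Lemma~\ref{lem:targets}, $\pi(A)\ge e^{-C\sqrt d}$ and $\pi(B)\ge c$. Since $R\le\sqrt d$, on $A$ we have
\[
w_1=\frac{|p|\,x_1}{\sqrt{|x|^2+\bar R^2}}\ge c.
\]

Put $\tau=6h\sqrt{\log d}$. By \eqref{eq:Delta}, from any state the raw proposal changes each of $w_1$ and $t$ by at most $\tau$, except with probability at most $d^{-10}$. Outside this exceptional event, stepping out can occur only from the layer $\{t\le\tau\}$. In that layer $|w|\ge c$, so $|x|\ge c/\tau\ge Cd$, and the layer has mass at most $e^{-d}$.

Start the chain from $\pi$ conditioned on $A$. Its law at every time is at most $\pi/\pi(A)$. The probability that $w_1$ makes a jump larger than $\tau$ within $d^5$ steps is therefore at most $d^5(e^{-d+C\sqrt d}+d^{-10})=o(1)$.

Let $\widetilde T$ be obtained from $T$ by rejecting all such jumps. It is $\pi$-reversible and needs at least $k=c/\tau$ steps to go from $A$ to $B$. The Carne--Varopoulos inequality states that
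\[
\langle\mathbf 1_A,\widetilde T^n\mathbf 1_B\rangle_\pi\le2\sqrt{\pi(A)\pi(B)}\;e^{-k^2/(2n)}.
\]
Carne's proof \cite{Carne} applies on any state space. Indeed, $\widetilde T^n=\E H_{|Y_n|}(\widetilde T)$, where $Y_n$ is a simple random walk and $H_i$ are the Chebyshev polynomials. Each $H_i(\widetilde T)$ is a contraction on $L^2(\pi)$, the terms with $i<k$ contribute zero, and $\PP(|Y_n|\ge k)\le2e^{-k^2/(2n)}$.

Hence, for $n\le d^5$, the original chain is in $B$ at time $n$ with probability at most
\[
2\exp\big(C\sqrt d-c/(n\tau^2)\big)+o(1).
\]
For $n=n_*(\pi(B)/2)\le Cn_*$, this probability is at least $\pi(B)/2$. So either $n>d^5$ or $n\tau^2\ge c/\sqrt d$.
\end{proof}

\subsection{Proofs for the lift, coupling and hitting time}
\label{app:upper}

We use the assumptions and notation of Section~\ref{sec:upper-ingredients}.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Under the substitution $w=tx/\bar R$, the measure $e^{-(d+1)N}dw\,dt$ becomes a multiple of $t^de^{-(d+1)tV(x)}dx\,dt$. Its $x$-marginal is proportional to $V^{-(d+1)}=\bar\pi$. So $\mu$ is well defined and is the law of
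\[
P=\frac\Gamma{V(X)}\,(X/\bar R,\,1),
\]
where $X\sim\bar\pi$ and $\Gamma$ is an independent Gamma variable with shape and rate $d+1$. It is log-concave because $N$ is convex. The ray through $P$ meets $\mathcal S$ at the preimage of $X$.

By (S2), $\PP(|\langle P,\theta\rangle|\le C)\ge2/3$ for every unit vector $\theta$. Borell's lemma \cite{Bor74} states that a log-concave variable $Y$ with $\PP(|Y|\le u)\ge2/3$ satisfies $\PP(|Y|>ru)\le2^{-(r+1)/2}$ for $r\ge1$. Hence $\E\langle P,\theta\rangle^2\le C$.

Suppose that $N(q)=1/(d+1)$. By subadditivity, shifting the argument by $q$ reduces the density of $\mu$ by at most a factor $e$. With $\theta=q/|q|$, this gives $\E\langle P+q,\theta\rangle^2\le e\,\E\langle P,\theta\rangle^2$, so $|q|\le C$. The last claim follows by homogeneity.
\end{proof}

The event $E_0=\{|Z|\le2\sqrt d\}$ has probability at least $1-e^{-cd}$. Write $\Delta=(\Delta_w,\Delta_t)$. On $E_0$, \eqref{eq:Delta} and $h=c_hd^{-2}$ give
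\begin{equation}
\label{eq:E0}
t_0|\Delta_w|\le2\varepsilon_0h,\qquad |\Delta_t-\varrho hZ_t|\le\varepsilon_0h,\qquad |\Delta|\le t_0,\qquad \varrho=1-o(1).
\end{equation}
If $t\le2t_0$, then $\operatorname{Var}Z_t=|w|^2=1-b^2+o(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:accept}]
Suppose first that $t<2t_0$. The event $E_0\cap\{6\varepsilon_0\le Z_t\le1\}$ has probability at least $c$. On it, \eqref{eq:E0} gives $\Delta\in\mathcal K$ and $\Delta_t\le2h$.

Suppose next that $t\ge2t_0$, and put $\lambda=6h/t<1$. The event $E_0\cap\{|Z_t|\le1\}$ has probability at least $c$. On it, $\lambda p+\Delta$ has depth in $[4h,8h]$, and $t_0|\lambda w+\Delta_w|\le4h$. So $\lambda p+\Delta\in\mathcal K$, and we write $p+\Delta=(1-\lambda)p+(\lambda p+\Delta)$.

In both cases $p+\Delta$ is bright. Subadditivity, \eqref{eq:cone} and the bound $N(p)\ge c/d$ of Lemma~\ref{lem:lift} give
\[
N(p+\Delta)\le N(p)+8\Lambda h\le(1+C/d)\,N(p).
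\]
By \eqref{eq:fN}, $f(p+\Delta)\ge cf(p)$. This proves the first claim.

For the second claim we argue as in \cite{ALPW}. Say $f(p)\ge f(\tilde p)$. On $\mathcal S_+$, both $T(p,dq)$ and $T(\tilde p,dq)$ dominate
\[
\min\{1,f(q)/f(p)\}\,\big(Q(p,\cdot)\wedge Q(\tilde p,\cdot)\big)(dq).
\]
This measure has mass at least $\alpha_0-\|Q(p,\cdot)-Q(\tilde p,\cdot)\|_\TV$. By \cite[Proposition~5.6]{MFY}, if $h\le(d+1)^{-1/2}$ and $\operatorname{dist}(p,\tilde p)\le2\arctan(uh)$, then this total variation distance is at most $\PP(|\mathcal N(0,1)|\le u)$. Take $u=\alpha_0/2$ and $\delta=2\arctan(uh)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
If $t\ge t_0$, then $p\in\mathcal K$, so $N(p)\le2\Lambda$ and $f(p)\ge f_0$. Thus $\{f<f_0\}\subset\{t<t_0\}$.

\textbf{Monotonicity in depth.} Let $p_1=(w^1,t^1)$ and $p_2=(w^2,t^2)$ be distinct bright points. We claim that
\begin{equation}
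\label{eq:mono}
2t_0|w^2-w^1|\le t^2-t^1\le2t_0\quad\Longrightarrow\quad f(p_2)\ge\min\{f(p_1),f_0\},
\end{equation}
where the superscripts are indices. Put $\lambda=(t^2-t^1)/(2t_0)\in(0,1]$ and $q=p_1+(p_2-p_1)/\lambda$. The horizontal part of $q$ has norm at most $2$, and its depth lies in $[2t_0,3]$. So $q\in\mathcal K$ and $N(q)\le3\Lambda$. Since $p_2=(1-\lambda)p_1+\lambda q$, convexity gives $N(p_2)\le\max\{N(p_1),3\Lambda\}$. As $j$ is nondecreasing, \eqref{eq:fN} yields \eqref{eq:mono}.

\textbf{Pairing proposals.} Define $L(w,t)=\min\{t,2t_0\}^2$, and fix $p=(w,t)$ with $f(p)<f_0$. Let $\mathsf e=((b-t)w/|w|,\,|w|)$, the unit tangent vector in the direction of increasing depth. Write $Z=\xi\mathsf e+Z_\perp$. Here $\xi$ is standard Gaussian and independent of $Z_\perp$, which has zero depth coordinate.

Work on $E_0$. Let $p_\pm$ be the raw proposals generated by $\pm|\xi|\mathsf e+Z_\perp$. They share the same $\varrho$, and their depths are $\bar t\pm z$, where
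\[
\bar t=\varrho t+(1-\varrho)b\ge\varrho t,\qquad z=\varrho h|\xi||w|.
\]
The point $p_+$ is bright, with depth at most $2t_0$. Let $p_-'$ be the final proposal obtained from $p_-$, and let $\alpha_\pm$ be the two acceptance probabilities. Since $\bar t^{\,2}-L(p)\ge-(1-\varrho^2)t_0^2\ge-4\varepsilon_0^2h^2$, the sum of the two expected increments of $L$ is at least $I-8\varepsilon_0^2h^2$, where
\[
I=\alpha_+(2\bar tz+z^2)+\alpha_-\big(L(p_-')-\bar t^{\,2}\big).
\]

If $z<\bar t$, then $p_-'=p_-$. The difference $p_+-p_-=2\varrho h|\xi|\mathsf e$ satisfies the condition in \eqref{eq:mono}. Since $f(p)<f_0$, we get $\alpha_+\ge\alpha_-$, and hence $I\ge2\alpha_+z^2$. If $z\ge\bar t$, we use only $L\ge0$ and get $I\ge\alpha_+(2\bar tz+z^2)-\bar t^{\,2}$. In both cases $I\ge-z^2$, and $I\ge z^2$ when $\alpha_+=1$.

If $z\ge5\varepsilon_0h$, then by \eqref{eq:E0} the pair $p,p_+$ satisfies the condition in \eqref{eq:mono}, so $\alpha_+=1$. Therefore $I\ge z^2-50\varepsilon_0^2h^2$ throughout $E_0$.

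\textbf{Drift.} We have $\E[z^2;E_0]=(1-b^2+o(1))h^2$ and $58\varepsilon_0^2\le(1-b^2)/4$. Averaging over the pairs gives
\[
TL(p)-L(p)\ge\tfrac12\big(\E[z^2;E_0]-58\varepsilon_0^2h^2\big)-e^{-cd}\ge ch^2\qquad\text{on }\{f<f_0\}.
\]
Since $0\le L\le4t_0^2$, optional stopping bounds the expected exit time from this set by $4t_0^2/(ch^2)\le Cd^3$.
\end{proof}

\section{Isoperimetric Inequalities}
\label{app:iso}

We use two known results, each stated in the functional form given by the coarea formula. Let $\mu'$ be a log-concave probability measure with a density, and let $F\ge0$ be Lipschitz.
\begin{enumerate}[label=(I\arabic*)]
\item If $\mu'$ is carried by $B_r$ and $\mu'(F>0)\le v$, then $\log(1/v)\int F\,d\mu'\le2r\int|\nabla F|\,d\mu'$. This follows from \cite[Theorem~1.1]{Bob99}.
\item If $\mu'(F>0)\le3/4$, then $\int F\,d\mu'\le C\|\operatorname{Cov}\mu'\|_{\rm op}^{1/2}\int|\nabla F|\,d\mu'$, with $C$ universal. This is the KLS theorem \cite[Theorem~1.1]{BKL}, whose proof builds on a criterion of Song and Zhang, combined with the equivalence of the Poincar\'e and Cheeger inequalities for log-concave measures \cite{Led}.
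\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Let $\mu$ be the measure of Lemma~\ref{lem:lift}.

\textbf{Growth of small balls.} Put $r_0=1/(10\Lambda t_0)\asymp\sqrt d$, and let $r\le r_0$. The map $(w,t)\mapsto(2w,t+t_0r)$ has Jacobian $2^d$ and sends $B_r$ into $B_{3r}$. On $B_r$ it adds the vector $(w,t_0r)\in\mathcal K$, so it increases $N$ by at most $\Lambda t_0r\le1/10$. Hence
\begin{equation}
\label{eq:growth}
\mu(B_{3r})\ge2^de^{-(d+1)/10}\mu(B_r)\ge e^{d/2}\mu(B_r).
\end{equation}

\textbf{Functions supported in a ball.} Let $F\ge0$ be Lipschitz and supported in $B_r$, with $\mu(F>0)\le v\le3/4$. We claim that, for every $r>0$,
\begin{equation}
\label{eq:ball}
\Phi(v)\int F\,d\mu\le Cr\int|\nabla F|\,d\mu.
\end{equation}
If $r\le r_0$, apply (I1) to $\mu$ conditioned on $B_{3r}$. By \eqref{eq:growth}, the conditional mass of $\{F>0\}$ is at most $e^{-d/2}$. This gives \eqref{eq:ball} with $d\ge\Phi(v)$ in place of $\Phi(v)$.

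If $r>r_0$, then (I2) and Lemma~\ref{lem:lift} give \eqref{eq:ball} with $\sqrt d$ in place of $\Phi(v)$. It remains to treat the case $\log(1/v)>\sqrt d$. By Lemma~\ref{lem:lift}, $\mu(B_{Kr})\ge1/2$ for a constant $K\ge1$. Apply (I1) to $\mu$ conditioned on $B_{Kr}$, under which $\{F>0\}$ has mass at most $2v$. This proves \eqref{eq:ball}.

\textbf{Transfer to the sphere.} Let $\Pi$ be the radial projection from the origin onto $\mathcal S$, and put $G=g\circ\Pi$. The ball bounded by $\mathcal S$ lies between $B_{1-b}$ and $B_2$, so its Minkowski functional is Lipschitz and comparable to the Euclidean norm. It follows that, almost everywhere,
\[
|q|\,|\nabla G(q)|\le C|\nabla g|(\Pi q).
\]
For $k\in\mathbb Z$, let $\psi_k(q)=(1-|\log_2|q|-k|)_+$. These functions sum to one away from the origin, $\psi_k$ is supported in $\{2^{k-1}\le|q|\le2^{k+1}\}$, and $\sum_k|\nabla\psi_k(q)|\le3/|q|$ almost everywhere. Apply \eqref{eq:ball} to $F=G\psi_k$ with $r=2^{k+1}$, and sum over $k$:
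\[
\Phi(v)\int G\,d\mu\le C\int|q|\,|\nabla G|\,d\mu+C\int G\,d\mu.
\]
Since $\Phi(v)\ge\sqrt d$, the last term can be absorbed into the left side. The proposition follows because $\Pi$ maps $\mu$ to $\pi$.
\end{proof}

\end{document}
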